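\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\wZ}{\widehat{Z}}
\newcommand{\Bd}{\mathcal{B}}
\newcommand{\sgr}{\textsf{SGR}}
\newcommand{\sgre}{\textsf{SGR-E}}
\newcommand{\cpd}{\textsf{CPD}}

\title{Safe Global Restarts for Piecewise i.i.d.\ Bandits:\\
A Counterexample, a Repair and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the main theorem of \citet{mukherjee2022}, a gap-dependent regret bound for the Safe Global Restart algorithm (\sgr) in piecewise i.i.d.\ bandits with a safety constraint. The theorem is false as stated. With two arms, a baseline, one changepoint and constant rewards, \sgr{} can exceed the bound by a factor that grows with the horizon. We repair the algorithm by replacing its UCB rule with successive elimination. Under the same separation assumption, we then prove the claimed bound, once the final segment is counted, with explicit constants and a safety term smaller by a factor of the number of arms. The proof consists of Hoeffding's inequality, one deterministic lemma and a pigeonhole argument. It also covers the unmodified algorithm whenever the arms pulled after a change were sampled often enough before it.
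\end{abstract}

\section{Introduction}

Picture an online bookshop that features one title on its front page. An editor supplies a default title. The shop would like to try others, provided that sales stay close to what the default would have brought. From time to time the tastes of its readers shift, and every title starts to sell at a new rate. It may seem that such a shift must show up in the sales of whichever title is on display. But if that title was rarely shown before, the shop has no reliable figure to compare against, and further sales data will not supply one.

The shop faces a piecewise i.i.d.\ bandit with arms $0,1,\dots,K$, where arm $0$ is the baseline. In round $s\le T$ the learner pulls an arm $I_s$ and receives $X_{I_s}(s)\in[0,1]$. All the means jump together at unknown changepoints. Given a risk parameter $\alpha\in(0,1]$, the learner seeks small regret while aiming to maintain
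\begin{equation}\label{eq:safe}
\sum_{s=1}^t X_{I_s}(s)\ \ge\ (1-\alpha)\sum_{s=1}^t X_0(s).
\end{equation}
\citet{mukherjee2022} introduced this problem and the algorithm \sgr, which combines UCB, a safety budget and a changepoint detector. The main result there (Theorem~2 of the arXiv version) is a logarithmic regret bound for \sgr.

A proof of such a bound has to control three things: \textbf{1)} the pulls spent on finding the best arm, \textbf{2)} the baseline pulls forced by the budget, and \textbf{3)} the pulls made before a change is noticed. The third is where \sgr{} fails, for the reason that troubles the bookshop. This note makes three contributions.

1) We show that the theorem does not hold for \sgr{} (Theorem~\ref{thm:lower}). We therefore cannot prove it as it was stated.

2) We prove the claimed bound for \sgre, a variant that selects arms by successive elimination (Theorem~\ref{thm:upper}). The confidence intervals, budget formula, detector and separation assumption stay the same. Where the source is ambiguous or incomplete, Section~\ref{sec:global} says how we read it. The original argument has five lemmas and a five-part regret decomposition. Ours has one lemma about a stationary stretch, and never examines the budget between a change and its detection.

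3) We show that the same proof bounds the regret of \sgr{} itself, up to the probability that it pulls a poorly sampled arm just after a change (Proposition~\ref{prop:sgr}).

\section{Related Works}

Two lines of work are relevant: 1) restarting algorithms for piecewise i.i.d.\ bandits, and 2) conservative bandits. In the first, \citet{besson2022} assume separated changepoints and treat them one at a time, as we do. The modular analysis of \citet{huang2025} makes explicit that a detector needs samples from before the change. Both papers obtain these samples by forced exploration. \citet{mukherjee2019} study changes that affect all arms, without forced exploration, using the detector adopted here. The closest precedent for our repair is \citet{komiyama2024}. They also treat global changes, take a union bound over all windows, and impose a condition called monitoring consistency, which they verify for an elimination variant of UCB. Successive elimination is due to \citet{evendar2006}, and \citet{allesiardo2017} combine it with resets. These papers have no safety constraint.

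In the second line, \citet{wu2016} introduced the budget that we use and proved the stationary form of the safety term. Our bound on forced pulls follows their method: inspect a round in which the budget is negative, and maximize a quadratic. \citet{yang2022} develop this method into a general reduction. What we add is the counterexample, a rule for eliminating the baseline, and the observation that this rule reduces the delay analysis to counting. We know of no other proof of the \sgr{} theorem and of no earlier report that it fails.

\medskip\noindent\textbf{Notations:} Let $K\ge1$, $[K]=\{1,\dots,K\}$ and $[K]^+=[K]\cup\{0\}$. For a confidence parameter $\delta\in(0,1)$ put
\[
\lambda=\log\frac4\delta,\qquad \ell=\log\frac{4\log_2(T+1)}{\delta},\qquad b(N)=\sqrt{\frac{2\ell}{N}}.
\]
Note that $1<\lambda\le\ell$. By ``the source'' we mean \citet{mukherjee2022}.

\section{Global Changepoint Detection}\label{sec:global}

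Let $1=t_0<t_1<\dots<t_G<t_{G+1}=T+1$, and call $\rho_g=\{t_g,\dots,t_{g+1}-1\}$ the $g$-th segment. Rewards are independent, and within $\rho_g$ those of arm $i$ are identically distributed with mean $\mu_{i,g}$. Each segment has a unique best arm, with mean $\mu^*_g$, and $\mu_{0,g}>0$. The optimality gaps and the regret are
\[
\Delta_{i,g}=\mu^*_g-\mu_{i,g},\qquad R_T=\sum_{g=0}^G\sum_{s\in\rho_g}\Delta_{I_s,g}.
\]
For $g\ge1$ the changepoint gaps are $\varepsilon_{i,g}=|\mu_{i,g}-\mu_{i,g-1}|$. Changes are global, which means that $\varepsilon_g=\min_{i\in[K]^+}\varepsilon_{i,g}>0$.

Suppose that a window of consecutive rounds ending at $t$ contains $N\ge1$ samples of an arm. The confidence interval of that arm on the window is the closed interval centered at their average, with radius
\begin{equation}\label{eq:radius}
\sqrt{\frac{2\log(4\log_2(t+1)/\delta)}{N}}\ \in\ \Big[\sqrt{2\lambda/N},\ b(N)\Big].
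\end{equation}
At the start of a round, $N_i$ and $[L_i,U_i]$ denote the sample count and the interval of arm $i$ on the window since the last restart. The current round is the $n$-th since that restart, where $n=1+\sum_{i\in[K]^+}N_i$. The safety budget for a proposed arm $u\in[K]$ is
\begin{equation}\label{eq:budget}
\wZ=\sum_{i\in[K]}N_iL_i+L_u+\big(N_0-(1-\alpha)n\big)U_0 .
\end{equation}
The source displays several inequivalent budgets. Formula~\eqref{eq:budget} is the one that its proof analyzes, and it is the budget of \citet{wu2016} for an unknown baseline mean. Our counterexample applies to all of them.

\subsection{Safe Global Restart with Elimination}

Algorithm~\ref{alg:main} states both \sgr{} and \sgre. The latter keeps a set $A$ of active arms and proposes the least sampled one. An ordinary arm leaves $A$ when \emph{some} active arm is seen to be better. The baseline leaves only when \emph{all} other active arms are seen to be better. From then until the next restart, the budget is not consulted. This preserves the protection that the budget gives within a segment (Remark~\ref{rem:safe}).

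\begin{algorithm}[ht]
\caption{Safe Global Restart (\sgr) and its elimination variant (\sgre)}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input:} $\alpha$, $\delta$. Start with no stored samples and $A=[K]^+$.
\For{$t=1,\dots,T$}
\If{some arm has no stored sample}
\State Pull the first such arm.
\Else
\State \sgr: let $u$ maximize $U_i$ over $i\in[K]$.
\State \sgre: remove from $A$ every $i\in[K]$ with $U_i<\max_{j\in A}L_j$.
\State \sgre: then, if $A\ne\{0\}$ and $U_0<L_j$ for all $j\in A\setminus\{0\}$, remove $0$ from $A$.
\State \sgre: let $u$ minimize $N_i$ over $i\in A$.
\State If $0\in A$, $u\neq0$ and $\wZ<0$, pull arm $0$ (a \emph{forced} pull). Otherwise pull $u$.
\EndIf
\State Store the reward. If \cpd{} raises an alarm, erase all samples and set $A=[K]^+$.
\EndFor
\Statex Ties in the choice of $u$ go to the smallest index.
\end{algorithmic}
\end{algorithm}

\subsection{Changepoint Detection}

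The detector \cpd{} tries every split of the rounds since the last restart into an earlier and a later window. It raises an alarm if some arm has samples in both windows and its two intervals are disjoint. This is the test defined in the text of the source. (Its pseudocode has the inequalities reversed.) Put
\begin{equation}\label{eq:m}
m_0=0,\qquad m_g=\lfloor 32\ell/\varepsilon_g^2\rfloor+1\quad(g\ge1).
\end{equation}
Then $4b(m_g)<\varepsilon_g$ for $g\ge1$. When the intervals are valid, $m_g$ samples of one arm \emph{on each side} of $t_g$ will therefore trigger an alarm.

\subsection{Regret Analysis for SGR-E}

Following the source, define $\Gamma_{i,g}=\max\{\Delta_{i,g},\,\Delta_{0,g}-\Delta_{i,g}\}$ and
\[
N^{bse}_g=\frac{16\ell}{\alpha\mu_{0,g}}\sum_{i\in[K]}\frac1{\Gamma_{i,g}},\qquad
d_g=\left\lceil K+4K\left(\max_{i\in[K]}\frac{16\ell}{\varepsilon_{i,g}^2}+\frac{16\ell}{\varepsilon_{0,g}^2}+N^{bse}_g\right)\right\rceil ,
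\]
where the two terms with changepoint gaps are absent for $g=0$.

\begin{assumption}[Separation of changepoints]\label{assm:sep}
For $0\le g<G$ we have $|\rho_g|\ge2\max\{d_g,d_{g+1}\}$.
\end{assumption}

The hardness parameters of the source are
\[
H^{(1)}_{i,g}=\max\left\{\frac1{\Delta_{i,g}},\frac{\Delta_{i,g}}{\varepsilon_{i,g+1}^2}\right\},\qquad
H^{(2)}_{i,g}=\frac{\Delta_{i,g}}{\varepsilon_g^2},\qquad
H^{(3)}_{i,g}=\frac{\max_{j\in[K]^+}\Delta_{j,g}}{\Gamma_{i,g}} .
\]
For $G\ge1$, its theorem claims that under Assumption~\ref{assm:sep} \sgr{} has $\E[R_T]=O(\Bd)$, where
\begin{equation}\label{eq:claimed}
\Bd=\ell\left[\sum_{g=0}^G\sum_{i\in[K]^+}H^{(1)}_{i,g}+\sum_{g=1}^G\sum_{i\in[K]^+}H^{(2)}_{i,g}
+\sum_{g=1}^G\sum_{i\in[K]}\left(\frac{H^{(3)}_{i,g-1}}{\alpha\mu_{0,g-1}}+\frac{K H^{(3)}_{i,g}}{\alpha\mu_{0,g}}\right)\right].
\end{equation}
This formulation settles four points in the printed statement.
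\begin{itemize}
\item We set $H^{(1)}_{i,g}=0$ for the best arm, since otherwise $\Bd=\infty$.
\item We include the final segment in the first sum, with $H^{(1)}_{i,G}=1/\Delta_{i,G}$. The source omits it, because its regret decomposition stops at the last detection.
\item The factor $16\ell$, and the convention that $d_g$ and $H^{(2)}_{i,g}$ use the jump at $t_g$, are taken from the source's lemmas. Its main text puts $\delta$ inside the inner logarithm and shifts the index of the jump by one.
\item The source discards a term of order $T\delta$, and takes $\delta=1/T$ when it applies the theorem. We keep the corresponding term explicit.
\end{itemize}

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{assm:sep}, for every $\delta\in(0,1)$, \sgre{} satisfies
\begin{equation}\label{eq:main}
\E[R_T]\le \ell\sum_{g=0}^G\left(\sum_{i:\Delta_{i,g}>0}\frac{73}{\Delta_{i,g}}
+\frac{64}{\alpha\mu_{0,g}}\sum_{i\in[K]}\frac{\Delta_{0,g}}{\Gamma_{i,g}}\right)
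+33\,\ell\sum_{g=1}^G\sum_{i\in[K]^+}\frac{\Delta_{i,g}}{\varepsilon_g^2}+(K+1)T^3\delta^4 .
\end{equation}
In particular, $\E[R_T]=O(\Bd)$ whenever $G\ge1$ and $\delta\le T^{-3/4}$.
\end{theorem}

The proof is in Appendices~\ref{app:upper} and~\ref{app:lemma}. The first three terms of~\eqref{eq:main} are the costs of learning, of safety and of detection. Compared with~\eqref{eq:claimed}, the safety term has no extra factor $K$, and the second entry of $H^{(1)}$ is not needed. The idea is that forced pulls stop early, so that by the end of a segment every active arm has been sampled many times. Only these arms can be pulled after the change, and any one of them will reveal it.

\subsection{Regret Analysis for SGR}

UCB offers no such guarantee. It may turn to a rarely sampled arm just as the change occurs. If the new mean of that arm lies near the top of its wide confidence interval, then UCB stays with the arm and \cpd{} sees nothing unusual.

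\begin{theorem}[Lower Bound]\label{thm:lower}
Fix $\alpha\in(0,1]$ and $a>0$, and let $\delta=T^{-a}$. For every large $T$ there is an instance with $K=2$, $G=1$ and constant rewards on each segment, with both segments of length at least $2\max\{d_0,d_1\}$, on which \sgr{} has
\[
\frac{R_T}{\Bd}=\Omega\left(\frac{\log T}{(\log\log T)^2}\right).
\]
This remains true if the test $\wZ<0$ is replaced by any deterministic test based on the past.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. When the baseline is suboptimal, poorly sampled arms are the only obstacle. Let $W$ be the event that, for each $g\ge1$, every arm pulled from round $t_g$ up to the next alarm had at least $m_g$ stored samples at the start of round $t_g$.

\begin{proposition}\label{prop:sgr}
Suppose that Assumption~\ref{assm:sep} holds and that the baseline is never the best arm. Then \sgr{} satisfies~\eqref{eq:main} with $T\,\Pb(\overline W)$ added to the right side.
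\end{proposition}

\section{Conclusion and Future Works}

The regret bound claimed for \sgr{} fails because a global change cannot always be seen from the arm being pulled. Successive elimination removes this obstacle and leaves a short counting proof. We have not examined the source's results on local changepoints or its minimax lower bound. We also make no claim about the constraint~\eqref{eq:safe} between a change and its detection. It would be useful to know how small a violation can be guaranteed in those rounds.

\appendix
\section{Appendix}

\subsection{Probability Tools}

We use one external result.

\begin{proposition}[\citealp{hoeffding1963}]\label{prop:hoeffding}
If $\overline X$ is the average of $N$ independent $[0,1]$-valued random variables with mean $\mu$, then $\Pb(|\overline X-\mu|>x)\le2e^{-2Nx^2}$ for every $x>0$.
\end{proposition}

\subsection{Proof of Regret Bound for SGR-E}\label{app:upper}

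\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\textbf{Step 1 (Good event):} For each arm and segment, draw a list of $|\rho_g|$ rewards in advance, and reveal its $j$-th entry at the $j$-th pull of that arm in that segment. This does not change the law of the run. Let $\xi$ be the event that, in every list and for every $N$, each block of $N$ consecutive entries has an average within $\sqrt{2\lambda/N}$ of its mean. Each arm has at most $T^2$ blocks, so Proposition~\ref{prop:hoeffding} gives
\[
\Pb(\overline\xi)\le2(K+1)T^2e^{-4\lambda}\le(K+1)T^2\delta^4 .
\]
Since $R_T\le T$, this accounts for the last term of~\eqref{eq:main}. From now on assume $\xi$. By~\eqref{eq:radius}, every interval computed within a single segment contains the true mean.

\textbf{Step 2 (Separation):} For $g\ge1$, one of the numbers $\max_{i\in[K]}\varepsilon_{i,g}^{-2}$ and $\varepsilon_{0,g}^{-2}$ equals $\varepsilon_g^{-2}$, and the other is at least $1$. Also $64K\ell(\varepsilon_g^{-2}+1)\ge2Km_g\ge(K+1)m_g$. Hence $d_g\ge(K+1)m_g+4N^{bse}_g$, and this holds for $g=0$ too. Assumption~\ref{assm:sep} gives
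\begin{equation}\label{eq:sep}
|\rho_g|\ \ge\ d_g+d_{g+1}\ \ge\ (K+1)m_g+4N^{bse}_g+(K+1)m_{g+1}\qquad(0\le g<G).
\end{equation}
We now show by induction on $g$ that there is a round $r_g$ with two properties:
\begin{itemize}
\item[(i)] each arm is pulled at most $m_g$ times in rounds $t_g,\dots,r_g-1$;
\item[(ii)] $r_g\in\rho_g$ and no samples are stored at its start, or else $g=G$ and $r_g=T+1$.
\end{itemize}
For $g=0$ take $r_0=1$. Suppose that $r_g$ is given for some $g<G$.

\textbf{Step 3 (Samples before the change):} By Lemma~\ref{lem:stat} below, rounds $r_g,\dots,t_{g+1}-1$ contain no alarm and fewer than $4N^{bse}_g$ forced pulls. Let $k$ be the smallest count of an active arm at the end of these rounds. The smallest active count never decreases between restarts, and every unforced pull goes to an arm that attains it. So each arm has had at most $k+1$ unforced pulls since $r_g$. With (i), this gives
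\[
|\rho_g|<(K+1)m_g+4N^{bse}_g+(K+1)(k+1).
\]
Comparing with~\eqref{eq:sep}, we get $k\ge m_{g+1}$. Only active arms are ever pulled, forced pulls included. Thus every arm pulled from $t_{g+1}$ up to the next alarm has at least $m_{g+1}$ stored samples from $\rho_g$.

\textbf{Step 4 (Detection):} Suppose that such an arm $i$ receives its $m_{g+1}$-th pull in $\rho_{g+1}$, with no alarm so far in that segment. Consider the split at $t_{g+1}$. The two intervals of arm $i$ contain $\mu_{i,g}$ and $\mu_{i,g+1}$ respectively, and each has length at most $2b(m_{g+1})<\varepsilon_{g+1}/2$. They are disjoint, so \cpd{} raises an alarm.

Hence no arm is pulled more than $m_{g+1}$ times in $\rho_{g+1}$ up to the first alarm. By the pigeonhole principle, that alarm comes within $(K+1)m_{g+1}$ rounds unless the segment ends first. Let $r_{g+1}$ be the round after the alarm. If $g+1<G$, then~\eqref{eq:sep} ensures that this round exists and lies in $\rho_{g+1}$. If $g+1=G$ and there is no alarm, let $r_G=T+1$. This completes the induction.

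\textbf{Step 5 (Summing the regret):} For $g\ge1$, the rounds of $\rho_g$ before $r_g$ cost at most $m_g\sum_i\Delta_{i,g}$ by (i), and $m_g\le33\ell/\varepsilon_g^2$. For every $g$, by (ii) and Lemma~\ref{lem:stat}, the remaining rounds of $\rho_g$ cost at most
\[
\sum_{i:\Delta_{i,g}>0}\frac{73\ell}{\Delta_{i,g}}+4N^{bse}_g\Delta_{0,g}.
\]
Summing over $g$ proves~\eqref{eq:main}. Its first three terms are $O(\Bd)$, because $1/\Delta_{i,g}\le H^{(1)}_{i,g}$ for suboptimal arms and $\Delta_{0,g}/\Gamma_{i,g}\le H^{(3)}_{i,g}$. If $\delta\le T^{-3/4}$, the last term is at most $K+1$, which is $O(\Bd)$ because $H^{(3)}_{i,g}\ge1$.
\end{proof}

\subsection{Support Lemma}\label{app:lemma}

\begin{lemma}\label{lem:stat}
Assume $\xi$, and suppose that \sgre{} starts a round $r\in\rho_g$ with no stored samples. Then in rounds $r,\dots,t_{g+1}-1$ there is no alarm, and
\begin{itemize}
\item[(a)] each arm $i\in[K]^+$ with $\Delta_{i,g}>0$ has at most $73\ell/\Delta_{i,g}^2$ unforced pulls;
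\item[(b)] there are fewer than $4N^{bse}_g$ forced pulls.
\end{itemize}
\end{lemma}

\begin{proof}
We drop the index $g$. All intervals of arm $i$ contain $\mu_i$. So there is no alarm, and the best arm $i^*$ is never removed.

\textbf{Part (a):} Consider a round after the initial pulls, once the removals have been made, and let $k\ge1$ be the smallest active count. Every active interval has length at most $2b(k)$. Each active $j\in[K]$ satisfies
\begin{equation}\label{eq:active}
U_j\ge L_{i^*}\ge\mu^*-2b(k),
\end{equation}
so $\mu_j\ge L_j\ge\mu^*-4b(k)$. If the baseline is active and suboptimal, then $U_0\ge L_j$ for one such $j$, so $\mu_0\ge\mu^*-6b(k)$. Thus a suboptimal arm $i$ receives an unforced pull only when $N_i=k\le72\ell/\Delta_i^2$. Adding its initial pull gives (a).

\textbf{Part (b):} Consider a forced round, the $n$-th since the restart, and fix $i\in[K]$. Put $x=N_i-1$. If $x\ge1$, then~\eqref{eq:active} held with $k=x$ at the latest pull of $i$, so the first $x$ rewards of $i$ have average at least $\mu^*-3b(x)$. The latest reward is at least $0\ge\mu^*-1$. In all cases, the $N_i$ rewards sum to at least $N_i\mu^*-1-3\sqrt{2\ell N_i}$. The current radius is at most $b(N_i)$, so
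\begin{equation}\label{eq:deficit}
N_i\Delta_i\ \le\ N_i(\mu^*-L_i)\ \le\ 1+4\sqrt{2\ell N_i}.
\end{equation}

The baseline is active and wins ties, yet it was not proposed. Its count therefore exceeds the current smallest active count, which is at least $x$. So $N_0\ge N_i$ and $U_0\le\mu^*-\Delta_0+2b(N_i)$. Using both inequalities of~\eqref{eq:deficit} and then $\Delta_0+\Delta_i\ge\Gamma_i$, we get
\begin{align}
N_i(U_0-L_i)&\le2N_i(\mu^*-L_i)+2\sqrt{2\ell N_i}-N_i(\Delta_0+\Delta_i)\nonumber\\
&\le2+10\sqrt{2\ell N_i}-N_i\Gamma_i\ \le\ 2+\frac{50\ell}{\Gamma_i},\label{eq:quad}
\end{align}
where the last step maximizes a quadratic in $\sqrt{N_i}$. Also $U_0-L_u\le1+2b(1)\le4\ell$. Rearranging $\wZ<0$ and using $\Gamma_i\le1<\ell$,
\[
\alpha\mu_0n\ \le\ \alpha U_0n\ <\ (U_0-L_u)+\sum_{i\in[K]}N_i(U_0-L_i)\ \le\ \sum_{i\in[K]}\frac{56\ell}{\Gamma_i}.
\]
So every forced round has $n<4N^{bse}$, which gives (b).
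\end{proof}

\begin{remark}[Safety within a segment]\label{rem:safe}
In the setting of Lemma~\ref{lem:stat}, the surplus $\sum_{s=r}^t(\mu_{I_s}-(1-\alpha)\mu_0)$ is at least $-K$ for $r\le t<t_{g+1}$. The initial pulls, which \sgre{} inherits from \sgr, cost at most $K$. A baseline pull does not lower the surplus. Neither does a pull made after the baseline is removed, since every remaining arm had $\mu_j\ge L_j>U_0\ge\mu_0$ at the removal. Any other pull has $\wZ\ge0$ and leaves the surplus nonnegative, as in \citet{wu2016}. Indeed, if $N_0\ge(1-\alpha)n$ then the baseline pulls alone suffice, and otherwise the surplus is at least $\wZ$.
\end{remark}

\subsection{Proof of Proposition~\ref{prop:sgr}}

\begin{proof}
The event $W$ supplies the conclusion of Step~3, and its complement costs at most $T\,\Pb(\overline W)$. So it is enough to check Lemma~\ref{lem:stat} for \sgr. There is no alarm, as before. A UCB pull of arm $i$ has $U_i\ge U_{i^*}\ge\mu^*$, which implies~\eqref{eq:active} for that arm with $k=N_i$. This gives (a) for $i\in[K]$, and also~\eqref{eq:deficit}.

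Count a baseline pull as unforced when $N_0\le72\ell/\Delta_0^2$. Then (a) holds for the baseline too. At any other baseline pull we have $U_0\le\mu_0+2b(N_0)\le\mu^*-\Delta_0/2$, and~\eqref{eq:deficit} gives
\[
N_i(U_0-L_i)\le\tfrac32N_i(\mu^*-L_i)-\tfrac12N_i(\Delta_0+\Delta_i)
\le\tfrac32+6\sqrt{2\ell N_i}-\tfrac12N_i\Gamma_i\le2+\frac{36\ell}{\Gamma_i}.
\]
This replaces~\eqref{eq:quad}, and (b) follows as before.
\end{proof}

\subsection{Lower Bound for SGR}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $T$ be large. Implied constants may depend on $\alpha$ and $a$. We have $\ell=\Theta(\log T)$ and $\ell-\lambda=O(\log\ell)$, and in particular $\ell\le2\lambda$. The rewards are the following constants, with $\eta\in(0,1/4]$ chosen below.
\begin{center}
\begin{tabular}{lccc}
\toprule
 & arm $0$ & arm $1$ & arm $2$\\
\midrule
segment $\rho_0$ & $1/4$ & $1/2$ & $0$\\
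segment $\rho_1$ & $1/4+\eta$ & $1$ & $1/2$\\
\bottomrule
\end{tabular}
\end{center}
The nonzero optimality gaps, the numbers $\Gamma_{i,g}$ and the baseline means are all at least $1/4$, and $\varepsilon_1=\eta$. So $d_0$, $d_1$ and $\Bd$ are all $O(\ell/\eta^2)$.

\textbf{Step 1 (Placing the changepoint):} Run \sgr{} on the rewards of $\rho_0$. The run is deterministic and has no alarm. Put $q=\lfloor8\lambda\rfloor-1$. Let $t_1$ be the first round at whose start either $N_0\ge\ell^2$, or $N_2=q$ and \sgr{} is about to pull arm $2$. Until then $N_2\le q$, so after the initial pulls
\[
U_2\ge\sqrt{\frac{2\lambda}{8\lambda-1}}\ge\frac12+\frac1{32\lambda},\qquad U_1\le\frac12+b(N_1).
\]
Arm $1$ can thus be pulled only while $N_1\le2048\,\ell\lambda^2$. Hence $t_1$ exists and is $O(\ell^3)$. Placing the change at $t_1$ does not affect the arms pulled up to and including round $t_1$. It also leaves $|\rho_1|\ge T/2$, which is long enough for both choices of $\eta$ below.

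\textbf{Step 2 (Many baseline pulls):} If $N_0\ge\ell^2$ at $t_1$, take $\eta=1/4$. Then $d_0$, $d_1$ and $\Bd$ are $O(\ell)$, while $|\rho_0|\ge\ell^2$ and $R_T\ge\ell^2/4$. This proves the theorem in this case.

From now on suppose that $N_0<\ell^2$ at $t_1$, and take $\eta=\ell^{-1/2}$. Then $d_0$, $d_1$ and $\Bd$ are $O(\ell^2)$.

\textbf{Step 3 (Separation):} Let $M$ be the count of arm $1$ at $t_1$. Write the radii in that round as $c/\sqrt{N_i}$, where $\ell\le c^2\le2\ell$. Arm $2$ is pulled, so $U_2\ge U_1$, that is,
\begin{equation}\label{eq:switch}
\frac c{\sqrt M}\ \le\ \frac c{\sqrt q}-\frac12\ \le\ \sqrt{\frac{2\ell}{8\lambda-2}}-\frac12\ =\ O\left(\frac{\log\ell}{\ell}\right).
\end{equation}
Therefore $|\rho_0|\ge M=\Omega(\ell^3/\log^2\ell)$, and the segments are as long as required.

\textbf{Step 4 (No alarm while arm $1$ is idle):} Take any window with $N$ samples of arm $2$, of which $j$ precede $t_1$. Then $j\le\min\{q,N\}\le\sqrt{qN}$. Their average differs from $1/2$ by $j/(2N)\le\sqrt{2\lambda/N}$, so every interval of arm $2$ contains $1/2$. For the baseline we have $j\le\ell\sqrt N$ in the same way. Its average differs from $1/4+\eta$ by $\eta j/N\le\sqrt{2\lambda/N}$, so all its intervals contain $1/4+\eta$. The stored samples of arm $1$ are all equal. Hence there is no alarm until arm $1$ is pulled again.

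\textbf{Step 5 (Arm $1$ stays idle):} Consider a round after $t_1$ such that arm $1$ has not been pulled again and $N_2\le M/4$. Since $N_2>q$, the number $y=N_2^{-1/2}$ lies in $[2M^{-1/2},q^{-1/2})$. The logarithm in~\eqref{eq:radius} does not decrease with time, so
\[
U_2-U_1\ \ge\ \phi(y):=c\,(y-M^{-1/2})-\tfrac12qy^2 .
\]
By~\eqref{eq:switch} we have $\phi(q^{-1/2})\ge0$. Also $\phi(2M^{-1/2})=(c\sqrt M-2q)/M>0$, by the lower bound on $M$. As $\phi$ is concave, $\phi(y)>0$, and arm $1$ is not proposed.

By induction, \sgr{} pulls only arms $0$ and $2$ in the first $\lfloor M/4\rfloor-q$ rounds of $\rho_1$. Each such pull costs at least $1/2$. Thus $R_T=\Omega(\ell^3/\log^2\ell)$, whereas $\Bd=O(\ell^2)$. The proof used nothing about the budget test except that it is a deterministic function of the past.
\end{proof}

\subsection{Table of Notations}

\begin{center}
\begin{tabular}{ll}
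\toprule
Notation & Meaning\\
\midrule
$t_g$, $\rho_g$ & $g$-th changepoint and segment\\
$r_g$ & first round of $\rho_g$ that starts with no stored samples\\
$\Delta_{i,g}$, $\varepsilon_{i,g}$ & optimality gap and changepoint gap\\
$\varepsilon_g$, $\Gamma_{i,g}$ & $\min_i\varepsilon_{i,g}$ and $\max\{\Delta_{i,g},\Delta_{0,g}-\Delta_{i,g}\}$\\
$\lambda$, $\ell$, $b(N)$ & $\log(4/\delta)$, $\log(4\log_2(T+1)/\delta)$ and $\sqrt{2\ell/N}$\\
$m_g$ & samples on each side of $t_g$ that suffice for an alarm\\
$4N^{bse}_g$ & bound on the forced pulls in $\rho_g$ from round $r_g$ on\\
$\Bd$ & the claimed regret bound~\eqref{eq:claimed}\\
\bottomrule
\end{tabular}
\end{center}

\end{document}
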